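# Constrained Hardy Space Approximation on Grids: Necessary and Sufficient Conditions for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\|f-\phi\|_{L^p(K)}$ over $f\in H^\infty(\mathbb D)$ with $|f|\le g$, where $K$ is a closed subset of the unit circle and $\phi$ and $g>0$ are continuous. Schneck discretized this problem by polynomials of degree less than $N$ on a grid, and proved convergence when the grid is refined fast enough, at an unspecified speed. For objectives evaluated on the grid, and sets $K$ with boundary of measure zero, we determine exactly which sequences of degrees, grids and weights make the minima converge for all data. For $M$ equispaced nodes and $N\to\infty$, the condition is $M-N\to\infty$. For arbitrary grids we find the sharp conditions on the largest gap. With the exact objective, the sufficient conditions apply to every closed $K$. On equispaced or sufficiently fine grids, and when the minimum is positive, the solutions converge in every $L^q$, $q<\infty$. This includes $p=\infty$, and it includes $p=1$ if the objective is exact or the sampling condition also holds for twice the degree.

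## 1 Introduction and Motivation

Let $\mathbb D$ be the unit disk, $m$ the normalized arc length on $\partial\mathbb D$, and $1\le p\le\infty$. We consider the problem

$$
\begin{array}{ll}\text{minimize}&\|f-\phi\|_{L^p(K)}\\ \text{subject to}& f\in H^\infty(\mathbb D),\quad |f|\le g\ \text{ on }\partial\mathbb D.\end{array}\tag{H-OPT$_p$}
$$

The *data* are a closed set $K\subset\partial\mathbb D$ with $m(K)>0$, a positive function $g\in C(\partial\mathbb D)$, and a function $\phi\in C(K)$ with $|\phi|\le g$ on $K$. We write $\tau^*$ for the minimum, which is attained by weak* compactness.

### 1.1 Motivation

The number $\tau^*$ bounds the accuracy with which a causal filter of limited gain can match a prescribed frequency response. Schneck [10] computes it by using polynomials with $N$ coefficients and imposing the constraint on a finite grid. The size of the resulting cone program depends on the number of nodes, so one wants to know how few are enough.

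Too few nodes destroy causality. On the $M$-th roots of unity, $z^{-j}$ cannot be distinguished from $z^{M-j}$, so a polynomial can imitate a function that is not analytic. We identify the precise condition that excludes such effects on general grids.

### 1.2 Related problems

Baratchart, Leblond and Seyfert [2, 3] treat $p=2$ with a pointwise constraint on the complement of $K$. For finite unions of arcs they prove that the polynomial solutions converge as the degree grows, the constraint being imposed on the entire complement. They also approximate the polynomial problem by problems with a growing finite number of constraints.

Our conditions concern quadrature with nonnegative weights. Such rules on scattered nodes were constructed by Mhaskar, Narcowich and Ward [6], and Peherstorfer [7] describes them on the circle. The proofs also use Young measures [1] and Bernstein–Szegő approximation [11]. The idea that extreme points turn weak convergence into strong convergence is due to Visintin [12] and is already used in [10].

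### 1.3 Previous and new results

We need one result on the continuous problem.

**Theorem 1** (Schneck [9, Theorem 2], restated in [10, Theorem 1]). *Let $f^*$ solve* (H-OPT$_p$) *and let $\tau^*>0$. If $p<\infty$, then $|f^*|=g$ a.e. on $\partial\mathbb D\setminus K$. If $p=\infty$, then at almost every $z\in\partial\mathbb D$ either $|f^*(z)|=g(z)$, or $z\in K$ and $|f^*(z)-\phi(z)|=\tau^*$. The solution is unique if $p>1$ or $K\ne\partial\mathbb D$.*

The main convergence result of [10], Corollaries 8 and 9, starts from a sequence of increasingly fine grids and quadrature rules. It states that for each $N$ some member of the sequence can be selected so that the discrete minima converge as $N\to\infty$. The solutions then converge

- strongly in $L^p$ if $1<p<\infty$;
- weakly in $L^1$, and strongly off $K$, if $p=1$ and $K\neq\partial\mathbb D$;
- weakly* if $p=\infty$, where $K$ must be a finite union of arcs.

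The strong convergence is derived from Theorem 1 and thus presupposes $\tau^*>0$. No relation between $N$ and the grid is given.

Our main result, Theorem 4, replaces this selection by a condition that is necessary and sufficient when the objective is evaluated on the grid. For $p=\infty$ it reads as follows: for each fixed $k$, the least maximum modulus on the grid of a monic polynomial of degree $N+k$ must tend to $1$. For $p<\infty$ it is an asymptotic exactness property of the weights.

Theorem 9 evaluates these conditions. In the table, $N\to\infty$, and convergence means convergence of the minima for all data. If the objective is evaluated on the grid, $K$ is assumed to have boundary of measure zero.

| Grids | Objective | Convergence holds if and only if |
|---|---|---|
| $M$-th roots of unity | exact, or on the grid with equal weights | $M-N\to\infty$ |
| all grids with gaps $\le h$ | exact, maximum on the grid, or suitable weights | $\limsup Nh\le\pi$ |
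| all grids with gaps $\le h$ | rectangle rule, $p<\infty$ | $Nh\to0$ |

In particular, the choice $M=2N$, which [10, Section 7.1] suggests for $p=2$ on numerical evidence, converges for every $p$. About half as many nodes already suffice.

Theorem 4 also strengthens the conclusion. With the exact objective, no assumption on the closed set $K$ is needed, even for $p=1$ and $p=\infty$. For $\tau^*>0$ and the convergent schemes in the table, the solutions converge in every $L^q$ with $q<\infty$. The one exception is $p=1$ with the objective on the grid. There we need the sampling condition for twice the degree, and Example 11 shows that this cannot be omitted. We do not address rates of convergence.

Section 2 fixes notation. Sections 3 and 4 treat the semi-discrete and the fully discrete problem, and Section 5 treats concrete grids.

## 2 Assumptions and notation

Let $\mathcal P_D$ be the complex polynomials of degree at most $D$. A *grid* is a nonempty finite set $\mathcal X\subset\partial\mathbb D$. Its largest gap, in radians, is $h(\mathcal X)$, and $\|u\|_{\mathcal X}=\max_{\mathcal X}|u|$. *Weights* on $\mathcal X$ are a probability measure $\sigma$ on $\mathcal X$. For measures, $\|\cdot\|$ is the total variation norm. The boundary $\partial K$ is taken relative to the circle. We extend $\phi$ continuously to $\partial\mathbb D$ so that $|\phi|\le g$. Standard facts on Hardy spaces can be found in [5].

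A *scheme* is a sequence of integers $N_n\to\infty$, grids $\mathcal X_n$ and weights $\sigma_n$. Its fully discrete problems are

$$
\begin{array}{ll}\text{minimize}&T_n(f-\phi)\\ \text{subject to}& f\in\mathcal P_{N_n-1},\quad |f|\le g\ \text{ on }\mathcal X_n.\end{array}\tag{FDP$_p$}
$$

The *exact objective* is $T_n(u)=\|u\|_{L^p(K)}$. The *sampled objective* is

$$
T_n(u)=\Big(\int_K|u|^p\,d\sigma_n\Big)^{1/p}\quad(p<\infty),\qquad T_n(u)=\max_{K\cap\mathcal X_n}|u|\quad(p=\infty),
$$

with $\max\emptyset=0$. **With the sampled objective we always assume $m(\partial K)=0$.** Some such assumption is needed, since a nowhere dense $K$ can miss all the grids.

Let $\tau_n$ be the optimal value of (FDP$_p$). Feasible polynomials $f_n$ form a *minimizing sequence* if $T_n(f_n-\phi)-\tau_n\to0$. The scheme *converges* if $\tau_n\to\tau^*$ for all data.

In [10] the data are symmetric under complex conjugation and the coefficients are real. If the data, grids and weights are symmetric, replacing $f$ by $\frac12\big(f(z)+\overline{f(\bar z)}\big)$ preserves feasibility and does not increase the objective. Our convergence statements therefore cover that setting. Our counterexamples can be taken symmetric whenever the scheme is.

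We first remove the exception in the uniqueness statement of Theorem 1.

**Lemma 2.** *The solution $f^*$ of* (H-OPT$_p$) *is always unique.*

*Proof.* If $\tau^*=0$, this is the boundary uniqueness theorem. By Theorem 1, only $p=1$, $K=\partial\mathbb D$ remains.

Suppose that $f_0\pm d$ are solutions with $d\not\equiv0$. Then $d\neq0$ a.e., and $f_0$ is a solution too. With $e=f_0-\phi$ we get $|e+d|+|e-d|=2|e|$ a.e. Hence $e\ne0$ and $d/e$ is real a.e. Put $s=|e|/e$, so that $sd$ is real.

The parallelogram law gives $|f_0|^2+|d|^2\le g^2$, and so $g-|f_0|\ge|d|^2/(2\max g)$. Let $O$ be an outer function with modulus $|d|^2/(2\max g)$. Then $f_0+\zeta z^jO$ is feasible for $|\zeta|\le1$ and $j\ge0$. Differentiating the objective at $\zeta=0$ yields $\int sz^jO\,dm=0$. By Beurling's theorem, $\int su\,dm=0$ for all $u\in H^2$. Taking $u=z^jd$ shows that all Fourier coefficients of $sd$ with index $\le0$ vanish. Since $sd$ is real, $sd=0$, a contradiction. $\square$

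## 3 Semi-discrete problem

Here the constraint is still imposed on the whole circle. For $p<\infty$, and for $p=\infty$ with $K$ a finite union of arcs, the following is [10, Theorem 3].

**Theorem 3.** *For all data and every $\epsilon>0$ there is a polynomial $r$ with $|r|\le g$ on $\partial\mathbb D$ and $\|r-\phi\|_{L^p(K)}\le\tau^*+\epsilon$. If $p=\infty$, we can even achieve $\max_K|r-\phi|\le\tau^*+\epsilon$.*

*Proof.* Let $p<\infty$. The Fejér means of $f^*$ converge to $f^*$ in $L^p$. They are dominated by the Fejér means of $g$, which converge uniformly to $g$. Multiplying by constants that tend to $1$ gives the claim.

Let $p=\infty$, and consider the open convex set

$$
U=\{u\in C(\partial\mathbb D):\ |u|<g\text{ on }\partial\mathbb D,\ \ |u-\phi|<\tau^*+\epsilon\text{ on }K\}.
$$

Choose $\eta\in(0,1)$ with $\eta\max g<\epsilon/2$. Then $u_0=(1-\eta)\phi\in U$. Suppose that $U$ contains no polynomial. By the Hahn–Banach theorem and the F. and M. Riesz theorem, there is a nonzero $\psi\in H^1$ with $\psi(0)=0$ and $\operatorname{Re}\int u\psi\,dm>0$ for all $u\in U$.

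Let $v$ be continuous with $|v|<\min\{\eta\min g,\epsilon/2\}$. The function $u=(1-\eta)f^*+v$ satisfies the inequalities defining $U$ almost everywhere. By Lusin's theorem there is a closed set $A$, with $m(A)$ arbitrarily close to $1$, on which $u$ is continuous and satisfies them everywhere. A continuous extension $\tilde u$ of $u|_A$ satisfies them on a neighborhood of $A$. Let $\chi$ be a continuous cutoff with values in $[0,1]$, supported in that neighborhood and equal to $1$ on $A$. Then $\chi\tilde u+(1-\chi)u_0$ lies in $U$ and agrees with $u$ on $A$.

Since $U$ is bounded, letting $m(A)\to1$ gives $\operatorname{Re}\int u\psi\,dm\ge0$. But $\int f^*\psi\,dm=0$. So $\operatorname{Re}\int v\psi\,dm\ge0$ for all small continuous $v$, which forces $\psi=0$, a contradiction. $\square$

## 4 Fully discrete problem

Define the *Chebyshev number* of a grid and the *defect* of its weights by

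$$
t_D(\mathcal X)=\min\{\|q\|_{\mathcal X}:\ q\in\mathcal P_D,\ q(0)=1\},
$$

$$
\Delta_D(\mathcal X,\sigma)=\sup\Big\{\Big|\int q\,d\sigma-q(0)\Big|:\ q\in\mathcal P_D,\ \|q\|_{\mathcal X}\le1\Big\}.
$$

Reversing the coefficients shows that $t_D(\mathcal X)$ is the least norm on $\mathcal X$ of a monic polynomial of degree $D$. Clearly $t_D\le1$. Our two conditions are

$$
t_{N_n+k}(\mathcal X_n)\to1\quad\text{for every fixed }k\ge0,\tag{C}
$$

$$
\Delta_{N_n+k}(\mathcal X_n,\sigma_n)\to0\quad\text{for every fixed }k\ge0.\tag{Q}
$$

Neither involves the data or $p$.

**Theorem 4.** *Let $1\le p\le\infty$ and $N_n\to\infty$.*

1. *With the sampled objective, the scheme converges if and only if* (Q) *holds, when $p<\infty$, and if and only if* (C) *holds, when $p=\infty$.*
2. *With the exact objective, the scheme converges if* (C) *holds.*

*Now assume the respective condition, and let $(f_n)$ be a minimizing sequence.*

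3. *We have $f_n\to f^*$ locally uniformly in $\mathbb D$. If $\tau^*>0$, then also $f_n\to f^*$ in measure on $\partial\mathbb D$, with one exception. For the sampled objective with $p=1$, this is asserted on $\partial\mathbb D\setminus K$, and on all of $\partial\mathbb D$ if* (Q) *holds with $2N_n$ in place of $N_n$.*
4. *Suppose in addition that the grids are equispaced or that $\limsup N_nh(\mathcal X_n)<2\pi$. Then $f_n\to f^*$ weakly in $L^q(\partial\mathbb D)$ for all $q<\infty$, and in the second case weakly\* in $L^\infty(\partial\mathbb D)$. Each assertion of convergence in measure in part 3 holds in the norm of $L^q$ for all $q<\infty$.*

The proof needs four lemmas. The first relates the two conditions.

**Lemma 5.** *Condition* (C) *holds if and only if there are weights $\sigma_n$ that satisfy* (Q).

*Proof.* The definitions give $t_D\ge1/(1+\Delta_D)$, so (Q) implies (C).

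Assume (C). Choose $k_n\to\infty$ so slowly that $t_{D_n}(\mathcal X_n)\to1$ for $D_n=N_n+k_n$. By the Hahn–Banach theorem, for large $n$ there are complex measures $\nu_n$ on $\mathcal X_n$ with $\int q\,d\nu_n=q(0)$ on $\mathcal P_{D_n}$ and $\|\nu_n\|\to1$. Write $\nu_n=s_n|\nu_n|$ with $|s_n|=1$. Since $\nu_n$ has total mass $1$,

$$
\int|1-s_n|^2\,d|\nu_n|=2(\|\nu_n\|-1)\to0 .
$$

Thus $\sigma_n=|\nu_n|/\|\nu_n\|$ satisfies $\Delta_{D_n}(\mathcal X_n,\sigma_n)\le\|\sigma_n-\nu_n\|\to0$. $\square$

The next lemma transfers information from the grid to the circle. It takes the place of a norm equivalence, which we do not assume.

**Lemma 6.** *Assume* (Q). *Then there are $k_n\to\infty$ and, for large $n$, weights $\omega_n$ on $\mathcal X_n$ and zero-free functions $G_n\in H^\infty(\mathbb D)$ such that*

$$
\|\omega_n-\sigma_n\|\to0,\qquad \|G_n-1\|_{L^2}\to0,
$$

*and, for all trigonometric polynomials $S$ of degree at most $N_n+k_n$,*

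$$
\int S\,d\omega_n=\int S\,|G_n|^2\,dm.\tag{1}
$$

*Proof.* Choose $k_n\to\infty$ such that $\epsilon_n=\Delta_{D_n}(\mathcal X_n,\sigma_n)\to0$ for $D_n=N_n+k_n$. By the Hahn–Banach theorem there is a complex measure $\nu_n$ on $\mathcal X_n$ with $\|\nu_n-\sigma_n\|\le\epsilon_n$ and $\int q\,d\nu_n=q(0)$ on $\mathcal P_{D_n}$. Put $\omega_n=|\nu_n|/\|\nu_n\|$. Then $\|\omega_n-\sigma_n\|\le2\epsilon_n$.

If $q\in\mathcal P_{D_n}$ and $q(0)=1$, then $1\le\|\nu_n\|\,\|q\|_{L^2(\omega_n)}$. Hence

$$
\rho_n:=\min\{\|q\|_{L^2(\omega_n)}:\ q\in\mathcal P_{D_n},\ q(0)=1\}\ge\frac1{1+\epsilon_n}.
$$

In particular, $\omega_n$ has more than $D_n$ support points, so the Toeplitz matrix of its moments of order at most $D_n$ is positive definite.

Let $\Phi_n$ be the minimizer. We use the Bernstein–Szegő approximation theorem [11, Section 1.7], which involves only this matrix. It says that $\Phi_n$ has no zeros in $\overline{\mathbb D}$, and that $\rho_n^2|\Phi_n|^{-2}\,dm$ has the same moments of order at most $D_n$ as $\omega_n$. So $G_n=\rho_n/\Phi_n$ satisfies (1). Finally, $\|G_n\|_{L^2}=1$ and $G_n(0)=\rho_n$, whence $\|G_n-1\|_{L^2}^2=2-2\rho_n\to0$. $\square$

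**Lemma 7.** *Assume* (Q), *and let $f_n\in\mathcal P_{N_n-1}$ satisfy $|f_n|\le g$ on $\mathcal X_n$. After passing to a subsequence, there is a measurable family of probability measures $\gamma_z$ on the disks $\{|w|\le g(z)\}$ such that*

$$
\int\Psi(z,f_n(z))\,d\sigma_n(z)\to\iint\Psi(z,w)\,d\gamma_z(w)\,dm(z)\tag{2}
$$

*for all continuous $\Psi$. The barycenter $F(z)=\int w\,d\gamma_z(w)$ has the following properties.*

1. *$F$ is feasible for* (H-OPT$_p$).
2. *$G_nf_n\to F$ weakly in $H^2$, and $f_n\to F$ locally uniformly in $\mathbb D$.*
3. *$f_n\to F$ in measure on $Z=\{z:\gamma_z\text{ is a point mass}\}$. Up to a null set, $Z$ contains $\{|F|=g\}$.*

*Proof.* Applying (Q) to $z^j$ and taking conjugates shows that $\sigma_n\to m$ weakly. The images of $\sigma_n$ under $z\mapsto(z,f_n(z))$ live on the compact set $\{(z,w):|w|\le g(z)\}$. Take a weakly convergent subsequence. Its limit has first marginal $m$, and disintegrating it gives (2).

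Clearly $|F|\le g$. For $j\ge1$, the polynomials $z^jf_n$ vanish at $0$ and are uniformly bounded on $\mathcal X_n$. By (2) and (Q),

$$
\int z^jF\,dm=\lim_n\int z^jf_n\,d\sigma_n=0 .
$$

Hence $F\in H^\infty(\mathbb D)$, which proves part 1.

By Lemma 6, (2) also holds with $\omega_n$ in place of $\sigma_n$. Put $V(z)=\int|w|^2\,d\gamma_z(w)$. For each trigonometric polynomial $\chi$ and large $n$, (1) gives

$$
\int\chi\,|G_nf_n|^2\,dm=\int\chi\,|f_n|^2\,d\omega_n\to\int\chi V\,dm .
$$

Thus $(G_nf_n)$ is bounded in $H^2$, and

$$
|G_nf_n|^2\,dm\to V\,dm\quad\text{weakly as measures.}\tag{3}
$$

In the same way, for $j\ge0$,

$$
\int (G_nf_n)\,\overline{G_n}\,\bar z^j\,dm=\int f_n\bar z^j\,d\omega_n\to\int F\bar z^j\,dm .
$$

Since $G_n\to1$ in $L^2$, the factor $\overline{G_n}$ can be dropped in the limit. So $G_nf_n\to F$ weakly in $H^2$. Therefore $G_nf_n\to F$ and $G_n\to1$ locally uniformly in $\mathbb D$, which proves part 2.

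On $Z$ we have $V=|F|^2$. For a closed set $A\subset Z$, (3) yields

$$
\limsup_n\int_A|G_nf_n|^2\,dm\le\int_A|F|^2\,dm .
$$

Together with weak convergence, this gives $G_nf_n\to F$ in $L^2(A)$. Since $G_n\to1$ in measure, $f_n\to F$ in measure on $A$, and by inner regularity on $Z$. Finally, a probability measure on a closed disk whose barycenter lies on the boundary is a point mass. $\square$

The last lemma is classical and goes back to Bernstein and M. Riesz.

**Lemma 8.** *If $q\in\mathcal P_D$ and $Dh(\mathcal X)<2\pi$, then $\|q\|_{L^\infty}\le\|q\|_{\mathcal X}/\cos\big(Dh(\mathcal X)/4\big)$.*

*Proof.* Normalize $\|q\|_{L^\infty}=1$. Choose $|c|=1$ and $t_0$ such that the real trigonometric polynomial $S(t)=\operatorname{Re}\big(ce^{-iDt}q(e^{2it})\big)$ has $S(t_0)=1$. The Bernstein–Szegő inequality $S'^2+D^2S^2\le D^2$ [4, Section 5.1] shows that $\arccos S$ is $D$-Lipschitz. There is a node $e^{2it}$ with $|t-t_0|\le h(\mathcal X)/4$, and at this node $|q|\ge S(t)\ge\cos(Dh(\mathcal X)/4)$. $\square$

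*Proof of Theorem 4.* Steps 1–4 prove sufficiency and parts 3 and 4. Step 5 proves necessity.

**Step 1: Preparation.** In the cases where (C) is assumed, the weights do not enter the discrete problem. By Lemma 5 we may thus assume (Q) in all cases.

The polynomial $r$ of Theorem 3 is feasible for large $n$. For the sampled objective with $p<\infty$, we have $T_n(r-\phi)\to\|r-\phi\|_{L^p(K)}$, because $\sigma_n\to m$ weakly and $m(\partial K)=0$. In the other cases $T_n(r-\phi)\le\tau^*+\epsilon$ directly. Hence $\limsup\tau_n\le\tau^*$.

Let $(f_n)$ be a minimizing sequence. It suffices to show that every subsequence has a further subsequence along which the assertions hold. We may therefore assume that $\tau_n\to\tau\le\tau^*$, that the conclusions of Lemma 7 hold, and that $G_n\to1$ a.e.

**Step 2: The sampled objective.** Let $p<\infty$. The function $1_K(z)|w-\phi(z)|^p$ is continuous outside $\partial K\times\mathbb C$, which is a null set for the limit measure. So (2) applies to it, and Jensen's inequality gives

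$$
\tau^p=\int_K\int|w-\phi(z)|^p\,d\gamma_z(w)\,dm(z)\ \ge\ \int_K|F-\phi|^p\,dm\ \ge\ (\tau^*)^p.\tag{4}
$$

Thus $\tau=\tau^*$, $F=f^*$, and equality holds in Jensen's inequality for almost every $z\in K$.

Let $\tau^*>0$. By Theorem 1 and Lemma 7, $Z$ contains almost all of $\partial\mathbb D\setminus K$. If $p>1$, strict convexity shows that $Z$ contains almost all of $K$ as well.

If $p=1$, equality in (4) shows that, for almost every $z\in K$, the measure $\gamma_z$ is concentrated on a ray starting at $\phi(z)$. Suppose that (Q) holds with $2N_n$. Then Lemma 7 applies to $f_n^2$, with the bound $g^2$. The corresponding barycenter is $\int w^2\,d\gamma_z$, and it is the boundary function of the locally uniform limit of $f_n^2$. Hence it equals $F^2$, that is,

$$
\int(w-F(z))^2\,d\gamma_z(w)=0\quad\text{a.e.}
$$

On a line through $F(z)$ the integrand has constant argument. So $\gamma_z$ is a point mass for almost every $z\in K$.

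Now let $p=\infty$. For $t>\tau$, the open set $\{(z,w):z\in\operatorname{int}K,\ |w-\phi(z)|>t\}$ contains no point $(z,f_n(z))$ with $z\in\mathcal X_n$ once $n$ is large. It is therefore null for the limit measure. So for almost every $z\in K$, the measure $\gamma_z$ lives on the disk $|w-\phi(z)|\le\tau$. It follows that $\|F-\phi\|_{L^\infty(K)}\le\tau$, whence $\tau=\tau^*$ and $F=f^*$. If $\tau^*>0$, Theorem 1 places $F(z)$ almost everywhere on the boundary of a disk that carries $\gamma_z$. Hence $m(Z)=1$.

In all cases, Lemma 7 now gives part 3 for the sampled objective.

**Step 3: The exact objective.** Let $\delta>0$. By Egorov's theorem, $G_n\to1$ uniformly on a set $A$ with $m(A)>1-\delta$. By Lemma 7,

$$
f_n\to F\quad\text{weakly in }L^2(A).\tag{5}
$$

Testing against bounded functions gives $\|F-\phi\|_{L^p(K\cap A)}\le\tau$. Letting $\delta\to0$, we obtain $\tau=\tau^*$ and $F=f^*$.

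Let $\tau^*>0$. Lemma 7 gives convergence in measure on $\{|f^*|=g\}$. By Theorem 1, it remains to treat $K$ if $p<\infty$, and the set $B=\{z\in K:|f^*-\phi|=\tau^*\}$ if $p=\infty$.

If $1<p<\infty$, then $(f_n)$ is bounded in $L^p(K)$, so (5) implies weak convergence in $L^p(K)$. The norms of $f_n-\phi$ converge to the norm of $f^*-\phi$. By uniform convexity the convergence is strong.

If $p=\infty$, we similarly have weak convergence in $L^2(B)$. Moreover,

$$
\limsup\|f_n-\phi\|_{L^2(B)}\le\tau^*m(B)^{1/2}=\|f^*-\phi\|_{L^2(B)},
$$

so the convergence is strong in $L^2(B)$.

Let $p=1$. Choose a measurable $s$ with $|s|=1$ and $s(f^*-\phi)=|f^*-\phi|$ on $K$, and with $s=0$ off $K$. Put $y_n=s(f_n-\phi)$. By (5),

$$
\limsup_n\int_{K\cap A}(|y_n|-\operatorname{Re}y_n)\,dm\le\int_{K\setminus A}|f^*-\phi|\,dm\le2\delta\max g .
$$

As $\delta$ is arbitrary, $|y_n|-\operatorname{Re}y_n\to0$ in measure. The $y_n$ are bounded in $L^1$, and $(\operatorname{Im}y)^2\le2|y|(|y|-\operatorname{Re}y)$ for every $y\in\mathbb C$. Hence $\operatorname{Im}\big(s(f_n-f^*)\big)=\operatorname{Im}y_n\to0$ in measure.

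Put $v_n=G_nf_n-f^*$, which tends to $0$ weakly in $H^2$. The difference $v_n-(f_n-f^*)=(1-1/G_n)G_nf_n$ tends to $0$ in measure. So $\operatorname{Im}(sv_n)\to0$ in measure. Being bounded in $L^2$, it tends to $0$ in $L^{3/2}$.

Let $P$ be the projection onto the frequencies $\le0$, which is bounded on $L^{3/2}$ by the theorem of M. Riesz. For a trigonometric polynomial $\chi$, the function $P(\chi v_n)$ involves only a fixed finite set of coefficients of $v_n$, and so it tends to $0$. Since

$$
\|(s-\chi)v_n\|_{L^{3/2}}\le\|s-\chi\|_{L^6}\|v_n\|_{L^2},
$$

approximating $s$ in $L^6$ gives $P(sv_n)\to0$ in $L^{3/2}$. Consequently $P(\operatorname{Re}(sv_n))\to0$ in $L^{3/2}$. A real function $u$ equals $2\operatorname{Re}Pu-\int Pu\,dm$, so $\operatorname{Re}(sv_n)\to0$ in $L^{3/2}$ too. Thus $v_n\to0$ in $L^{3/2}(K)$, and $f_n\to f^*$ in measure on $K$.

**Step 4: Norm convergence.** If $\limsup N_nh(\mathcal X_n)<2\pi$, then $(f_n)$ is bounded in $L^\infty$ by Lemma 8.

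If $\mathcal X_n$ consists of $M_n$ equispaced points, then (C) forces $M_n>N_n$ for large $n$. The Marcinkiewicz–Zygmund inequality [13, Chapter X, §7] states that

$$
\|f\|_{L^q}^q\le\frac{C_q}{M}\sum_{z^M=1}|f(z)|^q\qquad(f\in\mathcal P_{M-1},\ 1<q<\infty),
$$

with $C_q$ independent of $M$. So $(f_n)$ is bounded in every $L^q$ with $q<\infty$.

Locally uniform convergence identifies the weak limits. Vitali's theorem turns convergence in measure into convergence in each $L^q$, $q<\infty$.

**Step 5: Necessity.** Write $\|\cdot\|_n$ for the norm of $L^p(\sigma_n)$ if $p<\infty$, and for $\|\cdot\|_{\mathcal X_n}$ if $p=\infty$. Suppose that the relevant condition fails for some $k$. Along a subsequence there are then $\delta>0$ and $q_n\in\mathcal P_{N_n+k}$ with $\|q_n\|_{\mathcal X_n}\le1$ and

$$
\Big|\int q_n\,d\sigma_n-q_n(0)\Big|\ge\delta\quad(p<\infty),\qquad q_n(0)=1,\ \ \|q_n\|_n\le1-\delta\quad(p=\infty).
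$$

We claim that, along a further subsequence, there are $Q_n\in\mathcal P_{N_n+k}$ with the following properties. They are uniformly bounded on $\mathcal X_n$, their Taylor sections $R_n$ of degree $k$ converge to some $R=\sum_{j=0}^kb_jz^j$, and

$$
\limsup_n\|Q_n\|_n<\max_j|b_j|.\tag{6}
$$

Let $a_n$ be the largest modulus among the first $k+1$ coefficients of $q_n$. If $(a_n)$ is unbounded, take $Q_n=q_n/a_n$ along a subsequence with $a_n\to\infty$. If $(a_n)$ is bounded and $p=\infty$, take $Q_n=q_n$.

If $(a_n)$ is bounded and $p<\infty$, let $u_n$ be a unimodular multiple of $q_n-q_n(0)$ with $\int u_n\,d\sigma_n\le-\delta$. The $u_n$ are uniformly bounded on $\mathcal X_n$. For $|w|\le\frac12$ we have $|1+w|^p\le1+p\operatorname{Re}w+C_p|w|^2$. Hence $Q_n=1+\epsilon u_n$ satisfies

$$
\|Q_n\|_n^p\le1-p\epsilon\delta+C\epsilon^2,\qquad Q_n(0)=1 .
$$

A small fixed $\epsilon$ gives (6). In each case the $R_n$ are bounded, so a subsequence converges. This proves the claim.

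Now take

$$
K=\partial\mathbb D,\qquad\phi=z^{-k-1}R,\qquad f_n=z^{-k-1}(R_n-Q_n)\in\mathcal P_{N_n-1}.
$$

Let $g$ be a constant so large that $|\phi|\le g$ and all $f_n$ are feasible. Since $\phi-f_n=z^{-k-1}(Q_n+R-R_n)$, we have $\limsup\tau_n\le\limsup\|Q_n\|_n$ along the subsequence. On the other hand, for every $f\in H^\infty(\mathbb D)$, each $b_j$ is a Fourier coefficient of $\phi-f$. So $\tau^*\ge\max_j|b_j|$. By (6), the scheme does not converge.

For a symmetric scheme, write $q_n=q_n'+iq_n''$, where both parts have real coefficients. Both are bounded on $\mathcal X_n$ by $\|q_n\|_{\mathcal X_n}$, and one of them can replace $q_n$, with $\delta/2$ in place of $\delta$. The resulting data are symmetric. $\square$

Theorem 4 recovers the selection in [10]. Given $N$, choose a grid so fine that (C) holds and $Nh\le\pi$; this is possible by Lemma 8. Then choose a quadrature rule with error at most $1/N$ on the feasible set. The resulting solutions form a minimizing sequence for the exact objective.

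## 5 Discretization: Examples

The *rectangle rule* assigns to each node half the $m$-measure of its two adjacent gaps, as in [10, Example 10].

**Theorem 9.** *Let $1\le p\le\infty$, $N_n\to\infty$ and $h_n>0$.*

1. *Let $\mathcal X_n$ be the $M_n$-th roots of unity, with equal weights. With either objective, the scheme converges if and only if $M_n-N_n\to\infty$. This is equivalent to* (C) *and to* (Q).
2. *If $\limsup N_nh_n\le\pi$, then all grids with $h(\mathcal X_n)\le h_n$ satisfy* (C)*, and hence* (Q) *for suitable weights. If $\limsup N_nh_n>\pi$, there are grids with $h(\mathcal X_n)\le h_n$ and data such that $\tau_n\not\to\tau^*$, for either objective and all weights.*
3. *Let $p<\infty$. The sampled objective with the rectangle rule gives a convergent scheme for all grids with $h(\mathcal X_n)\le h_n$ if and only if $N_nh_n\to0$.*

For part 2 we use an auxiliary fact on positive quadrature. It serves only as a tool here, and we include a proof because the value of the constant matters.

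**Lemma 10.** *If $D\ge1$ and $h(\mathcal X)\le\pi/D$, then $t_D(\mathcal X)=1$.*

*Proof.* Put $\alpha=\pi/(2D)$. We first show by induction on $d\le D$ that

$$
I=\int_0^{2\pi}\prod_{j=1}^d\big(c_j-\cos(\theta-\theta_j)\big)\,d\theta\ge0\qquad\text{for all real }\theta_j\text{ and all }c_j\ge\cos\alpha .
$$

The case $d=0$ is trivial. Each $\partial I/\partial c_j$ is an integral of the same kind with $d-1$ factors, and so it is nonnegative. We may thus assume that all $c_j$ equal $\cos\alpha$. Write

$$
W(\theta)=\prod_{j=1}^d\sin\frac{\theta-\theta_j}2=\sum_l\beta_le^{il\theta},\qquad l=-\tfrac d2,\,-\tfrac d2+1,\dots,\tfrac d2 .
$$

The integrand is $2^dW(\theta+\alpha)W(\theta-\alpha)$. Hence $I=2^{d+1}\pi\sum_l|\beta_l|^2\cos(2l\alpha)$, which is nonnegative because $|2l\alpha|\le\pi/2$.

Suppose now that $t_D(\mathcal X)<1$, with minimizer $q$. For $t_D(\mathcal X)<c<1$, the real trigonometric polynomial $S=c-\operatorname{Re}q$ is positive on $\mathcal X$ and has negative mean.

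We factor $S$. Its nonreal zeros come in pairs $\theta_j\pm iy_j$, which give factors $\cosh y_j-\cos(\theta-\theta_j)$. Each gap of $\mathcal X$ contains an even number of real zeros, counted with multiplicity. Pair them within the gap as $\theta_j\pm\alpha_j$, where $0\le\alpha_j\le\alpha$. These pairs give factors $\cos\alpha_j-\cos(\theta-\theta_j)$.

There are at most $D$ factors, and all are positive on $\mathcal X$. So $S$ is a positive multiple of their product, and its mean is nonnegative. This is a contradiction. $\square$

*Proof of Theorem 9.* **Part 1.** If $D<M_n$, then $\Delta_D=0$ and $t_D=1$. If $D\ge M_n$, the polynomial $1-z^{M_n}$ shows that $t_D=0$. So (C) and (Q) are both equivalent to $M_n-N_n\to\infty$. By Theorem 4, only necessity for the exact objective remains.

Let $M_n\le N_n+k$ along a subsequence, where $k\ge0$. Choose a smooth symmetric function $\chi\ge0$ with mean $1$ that vanishes on an arc. Put

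$$
K=\partial\mathbb D,\qquad\phi(z)=z^{(k+1)L}\chi(z^{k+1}),\qquad g=|\phi|+\eta .
$$

Here the integer $L$ is so large that $\sum_{j<0}|\hat\phi(j)|\le\frac14$. Note that $\hat\phi(j)=0$ for $-k\le j\le-1$.

As $\eta\to0$, every weak* limit of feasible functions vanishes on an arc and is therefore zero. By lower semicontinuity, $\liminf_{\eta\to0}\tau^*\ge\|\phi\|_{L^1}=1$. Fix $\eta\le\frac18$ such that $\tau^*\ge\frac34$.

Let $\phi_0$ be a Fourier partial sum with $\|\phi-\phi_0\|_{L^\infty}\le\eta$. In $\phi_0$, replace each negative exponent $-j$ by its least nonnegative residue modulo $M_n$. This residue is $M_n-j\le N_n-1$ if $j\le M_n$, and it is less than $j$ otherwise. For large $n$ we obtain a polynomial $f_n\in\mathcal P_{N_n-1}$. It equals $\phi_0$ on $\mathcal X_n$ and is thus feasible. Hence $\tau_n\le\|f_n-\phi\|_{L^\infty}\le\eta+\frac12<\frac34$.

**Part 2.** Let $\limsup N_nh_n\le\pi$. Fix $k$, and put $D=N_n+k$ and $\delta=\max\{0,h_n-\pi/D\}$. Then $D\delta\to0$. For large $n$, the grid $\mathcal X'=\mathcal X_n\cup e^{i\delta}\mathcal X_n$ has gaps at most $\pi/D$. Let $q\in\mathcal P_D$ with $q(0)=1$. Lemma 10, Bernstein's inequality and Lemma 8 give

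$$
1\le\|q\|_{\mathcal X'}\le\|q\|_{\mathcal X_n}+D\delta\|q\|_{L^\infty}\le\Big(1+\frac{D\delta}{\cos(Dh_n/4)}\Big)\|q\|_{\mathcal X_n}.
$$

This proves (C).

Conversely, let $N_nh_n\ge\pi+2\eta$ along a subsequence, with $0<\eta<\pi$. Put

$$
\alpha=\frac{\pi-\eta}2,\qquad L_n=\lfloor\sqrt{N_n}\rfloor,\qquad D_n=N_n-1-L_n,\qquad\mathcal X_n=\{z:z^{D_n}=e^{\pm i\alpha}\}.
$$

For large $n$ in the subsequence, $h(\mathcal X_n)=(\pi+\eta)/D_n\le h_n$.

Let $K$ be the closed right half of the circle and $\phi=1$. Choose a continuous symmetric $\chi:\partial\mathbb D\to[0,1]$ that vanishes on $K$ but not identically, and put

$$
g=|1-\chi e^{i\alpha}\cos\alpha|=\big(1-(2\chi-\chi^2)\cos^2\alpha\big)^{1/2}.
$$

Then $g>0$, and $g=1$ on $K$. The constant function $1$ is not feasible for (H-OPT$_p$), so $\tau^*>0$.

Let $\chi_n$ be the Fejér mean of $\chi$ of degree $L_n$. For large $n$, the function $u_n=1-(\cos\alpha)\chi_nz^{D_n}$ lies in $\mathcal P_{N_n-1}$. We have $\big\||u_n|-g\big\|_{\mathcal X_n}\to0$, and $u_n\to1$ uniformly on $K$. After multiplication by constants tending to $1$, the $u_n$ are feasible. So $\tau_n\to0$ along the subsequence, for either objective and all weights.

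**Part 3.** Let $N_nh_n\to0$ and $D=N_n+k$. The rectangle rule replaces each point of the circle by a nearest node. By Bernstein's inequality and Lemma 8,

$$
\Delta_D(\mathcal X_n,\sigma_n)\le\frac{Dh_n}{2\cos(Dh_n/4)}\to0 .
$$

So (Q) holds.

If $N_nh_n\not\to0$, there is an integer $L\ge3$ with $N_nh_n\ge4\pi/L$ along a subsequence. Let $\mathcal X_n$ consist of the $LN_n$-th roots of unity that are not $N_n$-th roots of unity. Then $h(\mathcal X_n)=4\pi/(LN_n)\le h_n$. The weight of each deleted point is split between its two neighbors, so

$$
\int z^{N_n}\,d\sigma_n=\frac{\cos(2\pi/L)-1}{L}\ne0 .
$$

Thus (Q) fails, and by Theorem 4 the scheme does not converge. $\square$

The exception for $p=1$ in Theorem 4 is a property of the scheme itself.

**Example 11** (Doubling the degree for $p=1$). Use the sampled objective on the $M_n$-th roots of unity with equal weights. Let $M_n$ be even, with $M_n-N_n\to\infty$. If $M_n-2N_n\to\infty$ and $\tau^*>0$, Theorem 4 gives convergence of the solutions in every $L^q$, $q<\infty$.

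Otherwise there is a $j\ge1$ with $M_n/2-j\le N_n-1$ along a subsequence. Take $K=\partial\mathbb D$, $\phi=z^{-j}$ and $g=2$. Then $\tau^*=1$ and $f^*=0$. For large $n$, every feasible $f$ satisfies $\int z^j(\phi-f)\,d\sigma_n=1$, so $\tau_n\ge1$. The polynomial $f_n=z^{M_n/2-j}$ attains this value, because $|f_n-\phi|$ alternates between $0$ and $2$ on the grid. These exact discrete solutions have modulus $1$ and do not converge to $f^*$ in measure. This happens in particular for $M_n=2N_n$.

Finally, condition (C) reaches well beyond bounds on the largest gap.

**Example 12** (One large gap). Let $A_n$ be the circle with an open arc of length $\delta_n$ removed. Its logarithmic capacity is $\cos(\delta_n/4)$. Hence every monic polynomial of degree $D$ has maximum modulus at least $\cos^D(\delta_n/4)$ on $A_n$; see [8, Chapter 5]. Choose $\mathcal X_n\subset A_n$ so dense that

$$
\|q\|_{\mathcal X_n}\ge(1-1/N_n)\max_{A_n}|q|\qquad\text{for all }q\in\mathcal P_{2N_n}.
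$$

Then $t_{2N_n}(\mathcal X_n)\to1$ whenever $N_n\delta_n^2\to0$. So (C) holds, and Theorem 4 applies, even though $N_nh(\mathcal X_n)$ may tend to infinity.
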